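# ML($n$)BiCGStab: Lower Bounds, Storage and Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ML($n$)BiCGStab residual can be defined in $n$ ways, according to the position $p$ of the minimization step in a cycle of $n$ iterations. Yeung's algorithms keep about $3n$ work vectors for $p=1$ and about $2n$ for $p=n$. We determine, up to an additive constant, how many are necessary. We assume exact real arithmetic and sufficiently long runs on sufficiently large systems. We consider transpose-free programs that generate every iterate by matrix-vector products, saxpys and dot products.

With the usual $n+1$ products per cycle, the minimum is $2n+2$ or $2n+3$ for every $p$. For $p=n$ it is exactly $2n+3$, which Yeung's second algorithm attains. With one more product per cycle, the minimum is $n+p+O(1)$. For large $n$, the definition introduced to save storage then needs about twice as many work vectors as the original one. We also bound the numbers of dot products and saxpys from below, sharply up to $O(1)$ per iteration when $p=1$.

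## 1. Introduction

A Lanczos-type product method for $Ax=b$ multiplies the residual of a BiCG-like process by a second polynomial in $A$. In BiCGStab [13], this polynomial is built by the rule

$$\phi_0=1,\qquad \phi_{j+1}(\lambda)=(1+\rho_{j+1}\lambda)\,\phi_j(\lambda),\tag{1.1}$$

where each $\rho_{j+1}$ minimizes a residual norm. ML($n$)BiCGStab, due to Yeung and Chan [16], applies such polynomials to the residuals $\widehat r_k$ of ML($n$)BiCG, a process with $n$ shadow vectors. It needs only one new factor in each cycle of $n$ iterations, so a cycle costs $n+1$ matrix-vector products (matvecs).

Yeung [14] observed that the factor may be inserted at any position $p\in\{1,\dots,n\}$ of the cycle:

$$r_{jn+i}=\begin{cases}\phi_j(A)\,\widehat r_{jn+i}&\text{if }1\le i<p,\\ \phi_{j+1}(A)\,\widehat r_{jn+i}&\text{if }p\le i\le n.\end{cases}\tag{1.2}$$

The original method is the case $p=1$. For a system of order $N$, its algorithm in [14] stores about $4nN$ numbers, including the shadow vectors, and performs about $2.5n$ saxpys per iteration. A second algorithm, for $p=n$, lowers these figures to $3nN$ and $2n$. Yeung expected the other positions to fall between the two. A later algorithm [15] needs $1.5n$ saxpys, but it uses the transpose and stores $4nN$ numbers. The related IDR($n$) algorithms [4, 11] store about $3nN$.

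These counts describe particular algorithms, and we know of no lower bound for the definitions themselves. The Faber–Manteuffel theorem [3] concerns short recurrences for orthogonal Krylov bases. The lower bounds in [2, 7] count matvecs and place no limit on storage. For a method with coefficients fixed in advance, the least storage is given by ranks of blocks of its coefficient matrix; see [12] and the references there. The coefficients of ML($n$)BiCGStab, however, become known only during the run.

In this paper, we find the storage that each definition requires. We count *work vectors*, meaning all stored vectors other than $b$ and the shadow vectors. The results concern transpose-free programs that generate all the iterates of $J$ cycles exactly, as made precise in §3.1. For $J\ge20$ and $N$ large enough, they are as follows.

1. With $n+1$ matvecs per cycle, $2n+2$ work vectors are necessary and $2n+3$ suffice, for every $p$. For $p=n$, the exact number is $2n+3$.
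2. With $n+2$ matvecs per cycle, $n+p-7$ work vectors are necessary and $n+p+3$ suffice. Each further matvec per cycle lowers the bound by only a constant.
3. In long runs, $n+1-o(1)$ dot products and as many saxpys are necessary per iteration. For $p=1$, $n+O(1)$ of each suffice.

Thus the storage of the original method can be reduced from about $4nN$ to $3nN$ without extra matvecs. One extra matvec per cycle reduces it to $2nN$. The definition $p=n$ stays at $3nN$ in both cases.

The storage bounds rest on one observation. When a matvec is performed, the stored vectors are already fixed as polynomials in $A$, while the next iterate depends on dot products that are not yet available. The stored polynomials must therefore span every polynomial that may turn out to be needed.

The paper is organized as follows. In §2, we collect facts about the ML($n$)BiCG polynomials. The first storage bound is proved in §3 and the other lower bounds in §4. In §5, we derive two algorithms that match the storage bounds. Related methods and techniques are discussed in §6, and §7 concludes.

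## 2. The ML($n$)BiCG Polynomials

### 2.1. Notation and Definitions

Let $A\in\mathbb R^{N\times N}$, $Q=[q_1,\dots,q_n]$, $r_0=b-Ax_0$ and $y_i=A^ir_0$. We consider $J$ cycles, that is, $K=Jn$ iterations. As in [14], we use the index function $g_n(k)=\lfloor (k-1)/n\rfloor$.

For a real polynomial $f$, set

$$\ell_{jn+i}(f)=q_i^TA^jf(A)r_0,\qquad j\ge0,\quad 1\le i\le n.$$

Then $\ell_a(\lambda f)=\ell_{a+n}(f)$. The entries of $Q^Ty_i$ are called the *moments of degree $i$*. Thus $\ell_a(\lambda^c)$ is a moment of degree $g_n(a)+c$. Moreover,

$$\ell_a(\lambda^c)\text{ and }\ell_{a'}(\lambda^{c'})\text{ denote the same moment}\iff(a',c')=(a+tn,\,c-t)\text{ for some }t\in\mathbb Z.\tag{2.1}$$

Suppose that the moment matrices

$$\widehat W_k=[\ell_a(\lambda^{c-1})]_{a,c=1}^k,\qquad \widehat S_k=[\ell_a(\lambda^{c})]_{a,c=1}^k$$

are nonsingular for $k\le K$. Then there is a unique polynomial $R_k$ of degree at most $k$ with $R_k(0)=1$ and $\ell_1(R_k)=\dots=\ell_k(R_k)=0$. The ML($n$)BiCG residual is $\widehat r_k=R_k(A)r_0$.

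The minimization steps have the indices $k_j=jn+p$. Put $d_j=k_j+j$ and

$$u_j=\phi_j(A)\widehat r_{k_j},\qquad \rho_{j+1}=-\frac{(Au_j)^Tu_j}{\|Au_j\|_2^2}.\tag{2.2}$$

We call $A$ *regular* if the moment matrices are nonsingular and $\rho_1,\dots,\rho_J$ are defined and nonzero. Regularity is an open condition, and it is assumed from now on.

Let $P_k$ be the polynomial $\phi_jR_k$ or $\phi_{j+1}R_k$ selected by (1.2), and let $D_k=\deg P_k$. The $k$th iterate is $x_k=x[P_k]$, where

$$x[f]=f(0)x_0+\Big(\frac{f(0)-f}{\lambda}\Big)(A)\,r_0.$$

Finally, let $\widetilde R_k$ be the monic multiple of $R_k$, and let

$$\mathcal M(c,k)=\{f:\ \deg f\le k,\ \ \ell_1(f)=\dots=\ell_c(f)=0\}.$$

### 2.2. Properties

**Proposition 2.1.** *The following hold within the $J$ cycles.*

(a) *$\deg R_k=k$, and $\ell_{k+1}(R_k)\ne0$ for $k<K$.*

(b) *$\mathcal M(c,k)=\operatorname{span}\{R_c,\dots,R_k\}$ for $0\le c\le k$, and $\mathcal M(k,k-1)=\{0\}$.*

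(c) *$\lambda R_k\in\mathcal M(\max(k-n,0),k+1)$.*

(d) *If $k\ge 2n$ and $Y=\mathcal M(k-n,k)$, then $\dim(Y+\lambda Y)=2n+2$.*

(e) *$R_k$ is determined by the $y_i$ with $i\le k+g_n(k)$, and $\mathcal M(c,k)$ by those with $i\le k+g_n(c)$. The vector $u_j$ is determined by the $y_i$ with $i\le d_j$, and $\phi_{j+1}$ by those with $i\le d_j+1$.*

*Proof.* The nonsingularity of $\widehat W_k$ says that $\mathcal M(k,k-1)=\{0\}$. This gives (a), and (b) follows by expansion in the basis $R_0,\dots,R_k$. Part (c) follows from $\ell_a(\lambda f)=\ell_{a+n}(f)$.

For (d), suppose that $f$ and $\lambda f$ both lie in $Y$. Then $\deg f\le k-1$, and $\ell_a(f)=0$ for $a\le k-n$ and for $n<a\le k$. These ranges cover $1,\dots,k$, so $f=0$. Hence $Y\cap\lambda Y=\{0\}$.

Part (e) is read off from the definitions, with an induction on $j$. ∎

## 3. A Lower Bound on the Storage

### 3.1. Notation and Definitions

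Throughout §§3–4, we take $x_0=0$ and fix $b$ and $Q$ with $\operatorname{rank}Q=n$ and $q_1^Tb\ne0$.

A *program* has $m$ work vectors, initially zero, and may also read $b,q_1,\dots,q_n$ and the zero vector. It is a finite list of instructions of three kinds:

$$z\leftarrow Av\ \ \text{(matvec)},\qquad z\leftarrow v+\alpha w\ \ \text{(saxpy)},\qquad \text{record }v^Tw\ \ \text{(dot product)}.$$

Here $z$ is a work vector, and $v,w$ are any available vectors, possibly $z$ itself. Each coefficient $\alpha$ may be any continuous function of the dot products recorded earlier. Scalar storage and scalar work are unlimited.

A program is an *implementation* of (1.2) if there is a nonempty open set $\Omega$ of regular matrices on which it holds $x_1,\dots,x_K$, in this order, in designated work vectors at designated moments. At these moments the iterates are said to be *delivered*.

*Remarks:*

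(i) An implementation need not form any residual, and it may deliver the iterates with any delay.

(ii) Consider a code that computes its scalars by arithmetic operations and square roots, branches on comparisons, and is correct for almost all $A$. It follows a single branch on some open set, so it is covered by the definition.

We fix an implementation with at most $T$ matvecs, where

$$T=(n+1)J+E,\qquad E\ge0,\qquad N\ge(n+1)(T+1).\tag{3.1}$$

**The data.** Extend $b$ to a basis $b,c_1,\dots,c_h$ of $\operatorname{span}\{b,q_1,\dots,q_n\}$. By (3.1), the vectors $A^ib$ and $A^ic_t$ with $0\le i\le T$ are linearly independent for some matrix, and hence for a dense set of matrices. Choose such an $A$ in $\Omega$, and freeze the vectors $A^ic_t$.

Every small change of $y=(y_1,\dots,y_T)$ is realized by a nearby matrix with the same frozen vectors, because a matrix can be prescribed on independent vectors. We may therefore regard $y$ as the input of the program, ranging over an open set $\mathcal Y$.

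This parametrization also shows that regular matrices are dense, so that the definition is not vacuous. The last diagonal entry of $\widehat S_k$, or of $\widehat W_k$ with $k\ge2$, is a free moment that occurs nowhere else in the matrix. Since $\widehat W_1=q_1^Tb\neq0$, induction shows that no determinant vanishes identically. Also, $(Au_j)^Tu_j$ is a nonconstant affine function of $y_{d_j+1}$.

**Labels.** Every vector formed by the program is a unique combination of the $y_i$ and the frozen vectors. Define its *label* linearly, by sending $y_i$ to $\lambda^{i+1}$ and each frozen vector to $0$. A matvec multiplies the label by $\lambda$. The label of $b$ is $\lambda$, and the label of $x_k$ is $1-P_k$.

The *memory* at a given moment is the span of $1$, $\lambda$ and the labels of the work vectors. Its dimension is at most $m+2$.

The labels formed during the run, the $P_k$ and the monomials $1,\dots,\lambda^{T+1}$ make up a finite family that depends continuously on $y$. The rank of each subfamily is lower semicontinuous. Near a point where the sum of these ranks is largest, all of them are constant. We shrink $\mathcal Y$ to such a neighborhood. Each label now has a constant degree. Moreover, if a member of the family lies in the span of certain others at one point of $\mathcal Y$, it does so at every point.

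The *current degree* is the largest degree of any label so far; initially it is $1$. A matvec is *fresh* if it raises the current degree, and *stale* otherwise. Let $F_D$ be the label of degree $D$ created by a fresh matvec, and let $V_D$ be the memory immediately after that matvec.

### 3.2. Properties

**Lemma 3.1.**

(a) *At least $(n+1)J-1$ matvecs are fresh, and at most $E+1$ are stale.*

(b) *$V_D$ and $F_2,\dots,F_D$ are determined by $y_0,\dots,y_{D-2}$.*

(c) *Let $V$ and $D$ be the memory and the current degree at the start of a period with at most $s$ stale matvecs. All labels present during the period lie in*

$$V+\operatorname{span}\{F_{D+1},F_{D+2},\dots\}+S$$

*for a space $S$ of dimension at most $s$. If an element of $V+\operatorname{span}\{F_{D+1},\dots\}$ has degree at most $D'$, where $D'\ge D$, then it involves no $F_i$ with $i>D'$.*

(d) *Suppose that $2\le a<k$ and that at most $s$ stale matvecs occur between the deliveries of $x_a$ and $x_k$. If $m+s\le k-a$, then $F_{D_k}$ is created after $x_a$ is delivered.*

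*Proof.* The current degree must rise from $1$ to $D_K=(n+1)J$, which gives (a).

Before $F_D$ is created, all vectors are combinations of $y_0,\dots,y_{D-2}$ and the frozen vectors. These vectors therefore determine all dot products and coefficients up to that moment, which gives (b).

In (c), let $S$ be spanned by the labels that the stale matvecs create. The last assertion holds because $V$ contains no polynomial of degree above $D$ and $\deg F_i=i$.

Suppose that (d) fails, and let $V$ be the memory when $x_a$ is delivered. The current degree is then at least $D_k$. The polynomials $1,\lambda,P_a,\dots,P_k$ have distinct degrees, so they span a space of dimension $k-a+3$. By (c), a subspace of codimension at most $s$ lies in $V$. Hence $m+2\ge k-a+3-s$, a contradiction. ∎

The next lemma describes how the later data can be changed while the earlier data stay fixed.

**Lemma 3.2.** *Fix a point of $\mathcal Y$.*

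(a) *Let $0\le c<k\le K$, and let $f\in\mathcal M(c,k-1)$ be sufficiently small. A small change of the $y_i$ with $i\ge k+g_n(c+1)$ replaces $\widetilde R_k$ by $\widetilde R_k+f$. If $c\ge k-n-1$, this change leaves $R_{k-1}$ fixed.*

(b) *An arbitrarily small change of $y_{d_j+1}$ alone changes $\rho_{j+1}$ and leaves all moments fixed.*

*Proof.* Since $Q$ has rank $n$, a single moment of degree $i\ge1$ can be changed by adding to $y_i$ a vector in the range of $Q$. For $a=c+1,\dots,k$ in turn, reset the moment $\ell_a(\lambda^k)$ so that $\ell_a(\widetilde R_k+f)=0$. By (2.1), this does not disturb the equations with smaller $a$, and the changes tend to zero with $f$.

A changed moment equals $\ell_{a'}(\lambda^{c'})$ with $c'<k$ only if $a'\ge c+1+n$. When $c\ge k-n-1$, it therefore does not occur in the equations for $R_{k-1}$. This proves (a).

For (b), add to $y_{d_j+1}$ a small nonzero vector orthogonal to all the $q_i$ and $y_i$. The nonzero numerator in (2.2) stays the same and the denominator increases. ∎

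### 3.3. The Bound

**Theorem 3.1.** *Assume (3.1) and $J\ge5E+12$. Then every implementation has $m\ge2n+2$. If $p=n$, then $m\ge 2n+3$.*

*Proof.* We may assume that $m\le2n+2$. For $j=5,10,\dots$ with $j\le J-2$, consider the period between the deliveries of $x_{k_j-2n-2}$ and $x_{k_j+1}$. These periods do not overlap, and there are at least $E+2$ of them. By Lemma 3.1(a), one of them contains no stale matvec. Fix its index $j$ and write

$$k=k_j,\qquad d=d_j,\qquad \phi=\phi_j,\qquad Y=\mathcal M(k-n,k).$$

Since $D_k=d+1$, Lemma 3.1(d) shows that $F_{d+1}$ is created within the period. So is $F_{d+2}$, because $D_{k+1}\ge d+2$.

By Lemma 3.1(b) and Proposition 2.1(e), $V_{d+1}$, $\phi$ and $Y$ are determined by $y_0,\dots,y_{d-1}$. The space $V_{d+2}$ is determined by $y_0,\dots,y_d$. Also,

$$V_{d+2}\subseteq V^+:=V_{d+1}+\operatorname{span}\{F_{d+2}\}.$$

*Step 1. At every point of $\mathcal Y$,*

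$$\phi R_{k+1},\ \lambda\phi R_{k+1}\in V_{d+2}.\tag{3.2}$$

We first show that $\phi_{j+1}R_{k+1}\in V_{d+2}$. If $n\ge2$, this polynomial is $P_{k+1}$ and has degree $d+2$, so Lemma 3.1(c) applies.

If $n=1$, then $P_{k+1}=(1+\rho_{j+2}\lambda)\phi_{j+1}R_{k+1}$ lies in $V_{d+2}+\operatorname{span}\{F_{d+3}\}$. By Lemma 3.2(b), we can change $\rho_{j+2}$ through $y_{d+3}$, leaving this space and $\phi_{j+1}R_{k+1}$ fixed. Hence $\phi_{j+1}R_{k+1}$ lies in the space, and by its degree it lies in $V_{d+2}$.

Now change $\rho_{j+1}$ through $y_{d+1}$. This leaves $V_{d+2}$, $\phi$ and $R_{k+1}$ fixed. Thus $(1+\rho\lambda)\phi R_{k+1}\in V_{d+2}$ for two values of $\rho$, and (3.2) follows.

*Step 2. At every point of $\mathcal Y$,*

$$\lambda\phi R_k,\ \lambda^2\phi R_k\in V^+.\tag{3.3}$$

These polynomials are the labels of $u=u_j$ and $Au$. Let $v$ be the vector returned by the matvec that creates $F_{d+2}$. Let $\mathcal W\subseteq\mathbb R^N$ be spanned by $b$, the $q_i$ and the work vectors just before that matvec. Write

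$$Au=\theta v+e,$$

where $\theta\ne0$ and $e$ does not involve $y_{d+1}$. Then $u,\theta,e$ and $\mathcal W$ are determined by $y_0,\dots,y_d$. Moreover, $v\notin\mathcal W$ and $\dim\mathcal W^\perp\ge N-3n-3\ge2$.

Let $U$ be an orthogonal matrix close to $I$ that fixes $\mathcal W$ pointwise. All matvecs from this one to the delivery of $x_{k+1}$ are fresh. Each result therefore contains a new vector $y_i$, $i\ge d+1$, with a nonzero coefficient. Redefine these $y_i$ successively so that, with the coefficients unchanged, each result becomes $U$ times what it was.

By induction over the instructions, the run on the new data has the same dot products and coefficients up to that delivery. Indeed, from the matvec in question on, every available vector is $U$ times its old value. Hence $P_{k+1}$ is unchanged. The number $-1/\rho_{j+1}$ is one of its finitely many roots and depends continuously on $U$. So $\rho=\rho_{j+1}$ is unchanged as well, and (2.2) gives

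$$(\theta Uv+e)^Tu+\rho\,\|\theta Uv+e\|_2^2=0.$$

Since $\|Uv\|_2=\|v\|_2$, the number $(Uv)^T(u+2\rho e)$ does not depend on $U$. As $U$ varies, the component of $Uv$ in $\mathcal W^\perp$ covers an open piece of a sphere in $\mathcal W^\perp$. Therefore

$$u+2\rho e\in\mathcal W.$$

By Lemma 3.2(b), this holds for two values of $\rho$ with the same $u,e,\mathcal W$. Thus $u,e\in\mathcal W$. The labels of the vectors in $\mathcal W$ lie in $V_{d+1}$, and (3.3) follows.

*Step 3. The bound for all $p$.* Let $H=\lambda\widetilde R_k-\widetilde R_{k+1}$, which has degree at most $k$. By (3.2) and (3.3), both $\phi H$ and $\lambda\phi H$ lie in $V^+$. Their degrees are at most $d+1$, so

$$\phi H,\ \lambda\phi H\in V_{d+1}.\tag{3.4}$$

Apply Lemma 3.2(a) to $\widetilde R_{k+1}$ with $c=k-n$. It adds an arbitrary small $f\in Y$ to $\widetilde R_{k+1}$ and leaves $R_k$ fixed. It changes only the $y_i$ with

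$$i\ge k+1+g_n(k-n+1)=\begin{cases}d&\text{if }p<n,\\ d+1&\text{if }p=n.\end{cases}\tag{3.5}$$

In particular, $V_{d+1}$ and $\phi$ stay fixed. Subtracting the two instances of (3.4) gives

$$\phi\,(Y+\lambda Y)\subseteq V_{d+1}.$$

The space on the left has dimension $2n+2$ by Proposition 2.1(d). It meets $\operatorname{span}\{1,\lambda\}$ only in zero, because $\deg\phi\ge2$. Hence $m+2\ge2n+4$.

*Step 4. The case $p=n$.* By (3.5), the same change of the data now leaves $V_{d+2}$ fixed. Subtracting the two instances of (3.2) gives $\phi(Y+\lambda Y)\subseteq V_{d+2}$. The space $V_{d+2}$ also contains $F_{d+2}$, whose degree exceeds that of all these polynomials. Hence $m+2\ge2n+5$. ∎

## 4. Further Lower Bounds

### 4.1. Storage with Additional Matvecs

Theorem 3.1 needs a period free of stale matvecs. The next bound holds for every $E$.

**Theorem 4.1.** *Assume (3.1) and $J\ge4$. Then every implementation has*

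$$m\ \ge\ n+p-3-\frac{4(E+1)}{J-3}.$$

*Proof.* For odd $j$ with $3\le j\le J-1$, consider the period between the deliveries of $x_{k_j-1-2n}$ and $x_{k_j-1}$. There are at least $(J-3)/2$ such periods, and they do not overlap. One of them contains $s\le2(E+1)/(J-3)$ stale matvecs. Fix its index $j$.

It suffices to prove that $m\ge n+p-2s-3$. This is trivial if $s\ge n-2$, since $m\ge1$. It is also trivial if $m>2n-2s$. Assume that neither holds, and put $a=k_j-1-s$. Then $a\ge k_{j-1}+2$, so

$$P_k=\phi_jR_k,\qquad D_k=k+j\qquad(a\le k\le a+s).$$

By Lemma 3.1(d), $F_{D_a}$ is created within the period. The $s+1$ iterates $x_a,\dots,x_{a+s}$ are delivered after that moment and within the period. By Lemma 3.1(c), a nontrivial combination of $P_a,\dots,P_{a+s}$ lies in $V_{D_a}+\operatorname{span}\{F_{D_a+1},\dots\}$. If $k$ is the largest index that occurs in it, then

$$P_k\in Z:=V_{D_a}+\operatorname{span}\{F_{D_a+1},\dots,F_{D_k}\}+\operatorname{span}\{P_a,\dots,P_{k-1}\}.\tag{4.1}$$

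Since the ranks are constant, (4.1) holds throughout $\mathcal Y$ with the same $k$.

Fix a point of $\mathcal Y$, and let $Z^0$ be the value of $Z$ there. Call a point of $\mathcal Y$ *admissible* if it has the same $y_0,\dots,y_{k+j-2}$. By Lemma 3.1(b) and Proposition 2.1(e), $\phi_j$ and all generators of $Z$ are the same at every admissible point. The only possible exception is $P_{k-1}$, when $k>a$ and $k>jn$.

In that exceptional case, apply Lemma 3.2(a) with $c=jn$. Only the $y_i$ with $i\ge k+j$ change, so $P_{k-1}$ stays fixed too. Subtracting the two instances of (4.1) gives

$$\phi_j\,\mathcal M(jn,k-1)\subseteq Z^0.$$

The space on the left is the same at all admissible points, and at each of them it contains $P_{k-1}$.

In every case, then, $P_k\in Z^0$ at all admissible points. Lemma 3.2(a) with $c=(j-1)n$ produces admissible points, and it yields

$$\phi_j\,\mathcal M((j-1)n,k)\subseteq Z^0.$$

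This subspace has dimension $k-(j-1)n+1=(k-a)+n+p-s$. It meets $\operatorname{span}\{1,\lambda\}$ only in zero. Consequently,

$$2+(k-a)+n+p-s\le\dim Z^0\le m+2+2(k-a).$$

Since $k-a\le s$, we obtain $m\ge n+p-2s$. ∎

### 4.2. Dot Products and Saxpys

We use the following consequence of [8, Theorem VI 7]: if a continuous map from a closed ball of dimension $L$ into $\mathbb R^{L'}$ has finite fibers, then $L'\ge L$.

**Theorem 4.2.** *Assume (3.1). Whatever its storage, every implementation performs at least*

$$L=(n+1)K-\tfrac12n(n+1)$$

*dot products and at least $L$ saxpys.*

*Proof.* There are $L$ pairs $(a,c)$ with $1\le a\le c\le K$ and $c-a\le n$. By (2.1), the corresponding moments $\ell_a(\lambda^c)$ are distinct. Let them range over a small closed ball, by adding vectors in the range of $Q$ to the $y_i$, and keep all other moments fixed.

The equation $\ell_a(R_c)=0$ expresses $\ell_a(\lambda^c)$ through $R_c$ and moments of lower degree. Hence $R_1,\dots,R_K$ determine the point of the ball. Each $R_k$ is one of the finitely many divisors of $P_k$ with value $1$ at zero.

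The list of dot products determines the list of saxpy coefficients. The latter determines all labels, and so all the $P_k$. Both lists are therefore continuous functions on the ball with finite fibers. ∎

## 5. Two ML($n$)BiCGStab Algorithms

### 5.1. Algorithm Derivation

The initial guess $x_0$ is now arbitrary. Put $r[f]=f(A)r_0$. The maps $x[\cdot]$ and $r[\cdot]$ are linear, and

$$r[f]=f(0)b-Ax[f],\qquad x[\lambda f]=-r[f].\tag{5.1}$$

Consider cycle $j$, and let $k=jn+i$ with $0\le i<n$. A bar marks a quantity kept from the previous cycle. When $j=0$, barred quantities are omitted and every $\beta_t$ below is zero.

By Proposition 2.1(b) and (c),

$$\lambda R_k=\sum_{t=i}^{n-1}\beta_tR_{(j-1)n+t}+\sum_{t=0}^{i+1}\gamma_tR_{jn+t},\qquad\gamma_{i+1}\ne0.\tag{5.2}$$

We first show how to compute the coefficients. Let $l_t=Q^Tr[\phi_jR_{jn+t}]$. Its $a$th entry is $\rho_1\cdots\rho_j\,\ell_{jn+a}(R_{jn+t})$. Hence $[l_0,\dots,l_{n-1}]$ is lower triangular and nonsingular, and $l_n=0$.

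For $j\ge1$, multiply (5.2) by $\rho_j\phi_{j-1}$ and apply $Q^Tr[\cdot]$. Since $Q^Tr[\phi_{j-1}R_k]=0$, we obtain a triangular system for the $\beta_t$:

$$\rho_j\sum_{t=i}^{n-1}\beta_t\bar l_t=l_i.\tag{5.3}$$

Put $\tau=\sum_t\beta_t$ and

$$v=\lambda\phi_jR_k-\sum_{t=i}^{n-1}\beta_t\phi_jR_{(j-1)n+t}=\sum_{t=0}^{i+1}\gamma_t\phi_jR_{jn+t}.\tag{5.4}$$

Then $v(0)=-\tau$. With $h=Q^Tr[v]$, we have

$$h=\sum_{t=0}^{i+1}\gamma_tl_t,\qquad\sum_{t=0}^{i+1}\gamma_t=-\tau.\tag{5.5}$$

Once $h$ is known, the first $i+1$ rows of the first equation give $\gamma_0,\dots,\gamma_i$. The second equation gives $\gamma_{i+1}$, and the remaining rows give $l_{i+1}$.

In the listings, sums with $\beta_t$ run over $i\le t\le n-1$, and sums with $\gamma_t$ run over $0\le t\le i$.

**Algorithm 5.1. ML($n$)BiCGStab with $n+1$ matvecs per cycle**

1. Set $z_0=x_0$ and $w_0=b-Ax_0$.
2. For $j=0,1,\dots$
3. $\quad l_0=Q^Tw_0$;
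4. $\quad$ For $i=0,\dots,p-1$
5. $\qquad$ Get $\beta,\tau$ from (5.3); $\ z_{i+1}=-w_i-\sum\beta_t\bar z_t$; $\ w_{i+1}=-\tau b-Az_{i+1}$;
6. $\qquad h=Q^Tw_{i+1}$; get $\gamma,l_{i+1}$ from (5.5);
7. $\qquad z_{i+1}=(z_{i+1}-\sum\gamma_tz_t)/\gamma_{i+1}$; $\ w_{i+1}=(w_{i+1}-\sum\gamma_tw_t)/\gamma_{i+1}$;
8. $\quad$ End
9. $\quad c=Aw_p$; $\ \rho=\rho_{j+1}=-c^Tw_p/c^Tc$;
10. $\quad z_t=z_t-\rho w_t$ for $0\le t\le p$;
11. $\quad \bar z_t=\bar z_t-\rho\bar w_t$ for $p\le t<n$; $\ w_p=w_p+\rho c$;
12. $\quad$ For $i=p,\dots,n-1$
13. $\qquad$ Get $\beta,\tau$; $\ e_i=Q^Tw_i$; $\ h=(e_i-l_i)/\rho-\sum\beta_t\bar e_t$; get $\gamma,l_{i+1}$;
14. $\qquad z_{i+1}=(-w_i-\sum\beta_t\bar z_t-\sum\gamma_tz_t)/\gamma_{i+1}$; $\ w_{i+1}=b-Az_{i+1}$;
15. $\quad$ End
16. $\quad$ Rename $z_t,l_t$ $(0\le t<n)$ and $w_t,e_t$ $(p\le t<n)$ with bars; rename $z_n,w_n$ as $z_0,w_0$;
17. End

The second algorithm spends one more matvec per cycle and does not keep the vectors $\bar w_t$.

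**Algorithm 5.2. ML($n$)BiCGStab with $n+2$ matvecs per cycle**

Replace Lines 11–16 of Algorithm 5.1 by the following.

11′. For $i=p,\dots,n-1$

12′. $\quad$ Get $\beta,\tau$; $\ z_{i+1}=z_i-\rho\sum\beta_t\bar z_t$; $\ c=(1-\rho\tau)b-Az_{i+1}$;

13′. $\quad h=(Q^Tc-l_i)/\rho$; get $\gamma,l_{i+1}$;

14′. $\quad z_{i+1}=\big((z_{i+1}-z_i)/\rho-c-\sum\gamma_tz_t\big)/\gamma_{i+1}$;

15′. End

16′. Rename $z_t,l_t$ $(0\le t<n)$ with bars; rename $z_n$ as $z_0$; $\ w_0=b-Az_0$.

### 5.2. Properties

**Proposition 5.1.** *For every regular $A$ and every $p$, both algorithms generate $x_1,\dots,x_K$ in exact arithmetic. Their costs are those in Table 5.1. In addition, they store $O(n^2)$ scalars and perform $O(n^2)$ scalar operations per iteration.*

| | Matvecs per cycle | Dot products per iteration | Saxpys per iteration | Work vectors |
|---|---|---|---|---|
| [14], $p=1$ | $n+1$ | $n+1+2/n$ | $2.5n+O(1)$ | $3n+O(1)$ |
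| [14], $p=n$ | $n+1$ | $n+1+2/n$ | $2n+O(1)$ | $2n+3$ |
| Algorithm 5.1 | $n+1$ | $n+1+2/n$ | $n+p^2/(2n)+O(1)$ | $2n+3$ |
| Algorithm 5.2 | $n+2$ | $n+1+2/n$ | $n+p^2/(2n)+O(1)$ | $n+p+3$ |

*Table 5.1. Average cost and storage without preconditioning. The initial residual is not counted in the cost.*

*Proof.* We use induction on $j$. At the start of cycle $j$,

$$z_0=x[\phi_jR_{jn}],\qquad w_0=r[\phi_jR_{jn}],\qquad\bar z_t=x[\phi_jR_{(j-1)n+t}].$$

Algorithm 5.1 also has $\bar w_t=r[\phi_jR_{(j-1)n+t}]$ and $\bar e_t=Q^T\bar w_t$ for $p\le t<n$.

By (5.1) and (5.4), Line 5 computes $x[v]$ and $r[v]$. Line 7 then gives $x[\phi_jR_{k+1}]$ and $r[\phi_jR_{k+1}]$. Thus the first loop produces the iterates before the minimization step, and it ends with $w_p=u_j$. Line 10 gives $z_t=x[\phi_{j+1}R_{jn+t}]$ for $t\le p$. In particular, $z_p=x_{k_j}$.

In Algorithm 5.1, Line 11 likewise replaces $\phi_j$ by $\phi_{j+1}$ in $w_p$ and in the remaining $\bar z_t$. By (5.4),

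$$e_i=l_i+\rho\,Q^Tr[\lambda\phi_jR_k]=l_i+\rho\Big(h+\sum\beta_t\bar e_t\Big),$$

which justifies Line 13. Line 14 follows by multiplying (5.2) by $\phi_{j+1}$ and applying $x[\cdot]$.

In Algorithm 5.2, Line 12′ computes $x[v']$ and $r[v']$ for

$$v'=\phi_{j+1}R_k-\rho\sum\beta_t\phi_jR_{(j-1)n+t}=\phi_jR_k+\rho v.$$

Hence $Q^Tc=l_i+\rho h$, which justifies Line 13′. Moreover,

$$(1+\rho\lambda)v'=\phi_{j+1}R_k+\rho\sum_{t=0}^{i+1}\gamma_t\phi_{j+1}R_{jn+t}.$$

Applying $x[\cdot]$ gives Line 14′. In both algorithms, the second loop therefore produces $z_{i+1}=x_{k+1}$. Line 16 or 16′ restores the induction hypothesis.

To count the storage, let $z_{i+1}$ overwrite $\bar z_i$. The vectors $z_t$ and $\bar z_t$ then occupy at most $n+1$ work vectors together. The peak occurs at Line 9, where $w_0,\dots,w_p$ and $c$ are also present. This makes $n+p+3$ vectors. Algorithm 5.1 holds the $n-p$ vectors $\bar w_t$ as well, for a total of $2n+3$. In its second loop it needs only $w_p,\dots,w_n$ besides the $z_t$ and $\bar z_t$, while Algorithm 5.2 needs only $c$.

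A pass through the first loop takes $n+i+O(1)$ saxpys, and a pass through the second takes $n+O(1)$. A cycle therefore takes $n^2+p^2/2+O(n)$ saxpys. It takes $n(n+1)+2$ dot products. The remaining counts are read off from the listings. ∎

Combining Proposition 5.1 with Theorems 3.1 and 4.1 gives the storage results announced in §1.

**Corollary 5.1.** *In the setting of §3.1, let $J\ge20$ and $N\ge(n+1)\big((n+2)J+1\big)$.*

(a) *The least number of work vectors of an implementation with at most $(n+1)J$ matvecs is $2n+2$ or $2n+3$. For $p=n$, it is $2n+3$.*

(b) *With at most $(n+2)J$ matvecs, the least number lies between $n+p-7$ and $n+p+3$.*

*Remarks:*

(i) Algorithm 5.2 does not form every residual $r_k$. It does compute a true residual in Line 16′, so convergence can be tested once per cycle at no further cost in matvecs.

(ii) A loss linear in $E/J$ is unavoidable in Theorem 4.1. Let $1\le s\le p$. In the last $s$ passes of the first loop of Algorithm 5.2, compute $w_{i+1}=b-Az_{i+1}$ in Line 7. Discard each such vector after its use in the next pass, and recompute it for Line 10. This costs at most $2s$ more matvecs per cycle and leaves $n+p-s+O(1)$ work vectors.

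## 6. Relations to Other Methods and Techniques

1. *Yeung's second algorithm.* Without preconditioning, its code in [14] keeps two $N\times n$ arrays and the vectors $x,r,z$. By Theorem 3.1, no reformulation in the sense of §3.1 can save even one vector at the same number of matvecs.

2. *BiCGStab.* For $n=p=1$, Theorem 3.1 shows that the customary five work vectors, besides $b$ and the shadow vector, are necessary at two matvecs per iteration.

3. *IDR($n$).* Yeung [14] showed that the definition $p=n$ gives an IDR($n$) method. The bounds apply to every transpose-free IDR($n$) code that generates those iterates. Lines 12′–14′ use the dimension reduction step of Sonneveld and van Gijzen [11] (see also [6]), carried out on iterates instead of residuals. Combining iterates and then taking a Richardson step is also the pattern of Anderson mixing [1].

4. *ML($n$)BiCGStabt.* The algorithm of [15] reaches $1.5n+O(1)$ saxpys for $p=n$ by using the transpose. Algorithm 5.1 reaches the same count without it, and with about $nN$ fewer stored numbers. Our lower bounds do not cover programs that use the transpose.

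5. *Proof techniques.* Lemma 3.2(a) is akin to Greenbaum's observation [5] that Lanczos coefficients can be prescribed through the left starting vector. Step 2 of Theorem 3.1 adapts the rotation argument of oracle lower bounds [10]. Theorem 4.2 is a parameter count in the manner of Motzkin and Belaga; see [9, §4.6.4].

## 7. Concluding Remarks

We have determined, up to an additive constant, the storage needed by each of the $n$ definitions of ML($n$)BiCGStab in the setting of §3.1. At $n+1$ matvecs per cycle, the definitions differ by at most one vector, so the saving found in [14] comes from the choice of recurrences. At $n+2$ matvecs per cycle, the number of work vectors is $n+p+O(1)$. The intermediate definitions then lie between the extreme ones up to a constant, as Yeung expected, but the two extremes change places.

Two gaps remain. For $p<n$, Corollary 5.1(a) leaves one vector undecided. The saxpy count is optimal up to $O(1)$ per iteration when $p=O(\sqrt n)$, but for $p=n$ we only place it between about $n$ and $1.5n$.

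The lower bounds concern the exact generation of all the iterates. They do not restrict methods with other iterates, or storage of vectors in compressed form. Algorithms 5.1 and 5.2 have not been tested numerically, and we make no claim about their behavior under rounding errors.
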